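# A Local Coding Theorem and Slow Growth Laws for Polylog Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a coding theorem for Kolmogorov complexity with polylogarithmic time bounds. Suppose a machine with a random oracle generates an $n$-bit string $x$ with probability $\nu(x)$, spending polylog time on each bit. Then $x$ has a description of $\log(1/\nu(x))+O(\log n)$ bits from which each bit can be decoded in polylog time, using public random bits. Under Rudich's conjecture the public bits can be dropped, at a polylog cost in length.

We derive a slow growth law for all sets, for the variant of Moser's polylog depth in which the decoders share a random oracle and the slow decoder has a counting oracle. For the original notion, we show that every set that polynomially computes a PL-deep set in EXP is PL-deep, and that some $p_2$-random set is PL-deep. Under Rudich's conjecture, no Martin-Löf random set polynomially computes a PL-deep set. Finally we show, with no assumption, that sampling and succinct storage are equivalent in the nonuniform bit-probe model, up to $O(\log n)$ bits of space and a factor $O(\log n)$ in the number of probes.

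Keywords: Kolmogorov complexity; Bennett logical depth; coding theorem; succinct data structures.

## 1 Introduction

Logical depth is Bennett's measure of the computational work stored in an object [6]. Its central property is the slow growth law, which says that a fast computation cannot turn a shallow object into a deep one, even with the help of coin tosses. The classical proof rests on Levin's coding theorem: an object generated with probability $\nu$ has a description of about $\log(1/\nu)$ bits.

Several versions of depth have been proposed for complexity theory [5, 9, 15]. Moser's polylog depth [16] compares two descriptions of the first $n$ bits of a set. One must yield any requested bit in time polylogarithmic in $n$, and the other may take quasipolynomial time. Moser proved a slow growth law when both sets are in EXP, and asked whether this restriction is needed. He also left open whether $p_2$-random sets are shallow.

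Inside EXP the slow description has logarithmic length, so only the fast one matters. Outside EXP both may have length $n/2$, and depth is a tiny difference between them. One then needs a coding theorem that loses almost nothing in length, although its decoder sees only polylog many bits of the description. The time bounded coding theorems of Antunes and Fortnow [4] and of Lu, Oliveira and Zimand [13] do not provide this, since their decoders read the whole description.

Our main result is such a local coding theorem (Theorem 3.1). Like the theorem in [13], it uses public random bits and loses $O(\log n)$ bits. Each random bit that the generating machine would read is replaced by a parity computed from three short words of the description. Rudich's conjecture [19] lets us remove the public bits, with a polylog loss.

Next we obtain a slow growth law for arbitrary sets (Theorem 4.1). It holds when the decoders share a random oracle and the slow decoder can also count. On EXP this variant has the same PL-deep sets as Moser's notion. Under Rudich's conjecture the random oracle is unnecessary, again with a polylog loss. For the unmodified notion of PL-depth, we remove the restriction on the oracle set and keep only the restriction on the set being computed (Theorem 4.2). We do not settle the unmodified law when both sets are arbitrary.

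We then turn to random sets. Under Rudich's conjecture, no Martin-Löf random set computes a PL-deep set in polynomial time (Theorem 5.1). In contrast, we construct unconditionally a $p_2$-random set that is PL-deep (Theorem 5.2). So the decision in [16] to avoid $p_2$-randomness was forced.

The coding theorem also has a consequence outside depth. Viola [20] observed that a succinct data structure gives a local sampler, by filling its memory with random bits. This is one of the main reasons for studying sampling lower bounds; see [1] for a recent example. We prove a converse (Theorem 6.1): every local sampler gives a nonuniform data structure with $O(\log n)$ bits of redundancy. This characterises the sources that admit locally decodable compression, a problem studied in [21]. Constructions such as [18, 21] use a tree or path structure in the source. Ours applies, for example, to weakly dependent Markov random fields on arbitrary bounded degree graphs.

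The proof draws on several earlier ideas. Replacing a sampler's coins by the value of a random affine map is the method of [4, 13]. Matrices with a few dense blocks in each row were used by Dietzfelbinger and Walzer [8] for retrieval, which corresponds to the case of subcubes in our Lemma 3.1. Martinian and Wainwright [14] used sparse generator matrices and second moments for Hamming balls. Bogdanov and Guo [7] analysed the dual problem of sparse hashing for arbitrary sources. The step we add is that a sparse generator hits an arbitrary set with no excess seed length.

## 2 Preliminaries

Logarithms are in base 2. We list the binary strings in the standard order as $s_0,s_1,\ldots$ and identify a set with its characteristic sequence. The first $n$ bits of $A$ are written $A\upharpoonright n$. The families of polylogarithmic and quasipolynomial bounds are $\mathrm{PL}$ and $2^{\mathrm{PL}}$.

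We use the model of [2, 16]. The universal machine $U$ has oracle access to its program and simulates other machines with polynomial overhead. A *$t$-program* for $x\in\{0,1\}^n$ is a string $p$ with the following property: for all $i\le n$ and $b\in\{0,1,\epsilon\}$, the computation $U^p(i,b)$ halts within $t(n)$ steps, and it accepts iff $x[i]=b$. Here $x[n]=\epsilon$.

The least length of a $t$-program is $C^t(x)$. We write $C^{t,Z}$ when $U$ also has oracle $Z$, and $C$, $C^Z$ when time is unbounded. We only consider time bounds at least as large as a fixed $t_0\in\mathrm{PL}$ for which a print program gives $C^{t_0}(x)\le n+O(\log n)$.

**Definition 2.1** (Moser [16]). A set $A$ is *$m$-deep* if for each $t\in\mathrm{PL}$ there is $t'\in2^{\mathrm{PL}}$ with
$$C^t(A\upharpoonright n)-C^{t'}(A\upharpoonright n)\ge m(n)$$
for almost all $n$. It is *PL-deep* if it is $m$-deep for all $m\in\mathrm{PL}$.

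We use two facts about a Martin-Löf random set $Z$ (see [10]). First, $C(Z\upharpoonright n)\ge n-O(\log n)$. Second, if uniformly computable clopen sets have summable measures, then $Z$ lies in only finitely many of them. Both facts relativise. A set is *$p_2$-random* if every martingale computable in quasipolynomial time is bounded on it.

For $0\le\rho\le1$, random strings $R,R'\in\{0,1\}^I$ are *$\rho$-correlated* if $R$ is uniform and, independently at each coordinate, $R'$ copies $R$ with probability $\rho$ and otherwise takes a fresh uniform bit. The following is a standard consequence of hypercontractivity.

**Theorem 2.1** (Small-set expansion, see [17, Section 9.5]). If $S\subseteq\{0,1\}^I$ has density $\alpha$ and $R,R'$ are $\rho$-correlated, then
$$\Pr[R\in S\text{ and }R'\in S]\le\alpha^{2/(1+\rho)}.$$

Rudich [19] conjectured that there are no nondeterministic natural proofs against P/poly. We use the following almost-everywhere form, and only where it is explicitly assumed.

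**Rudich's conjecture.** For every $c$ there is $k$ such that the following holds for almost all $m$. If a nondeterministic circuit of size $2^{cm}$ accepts at least half of the truth tables of $m$-variable Boolean functions, then it accepts the truth table of a function of circuit size at most $m^k$.

## 3 A local coding theorem

**Definition 3.1.** A *sampler* is a tuple $(M,u,n,\tau)$, where $M$ is an oracle machine, $u$ is a string and $\tau\ge\max(|u|,\log n)$. On oracle $R$ it generates the string $F(R)\in\{0,1\}^n$ whose $i$th bit is 1 iff $M^R(u,i)$ accepts within $\tau$ steps. We write $\nu(x)=\Pr_R[F(R)=x]$. In a *$Z$-sampler*, $M$ may also query a fixed set $Z$.

All output bits use the same $R$, so they may be strongly correlated.

**Theorem 3.1** (Local coding theorem). Let $M$ be an oracle machine.

1. Let $Z$ be Martin-Löf random. There is $c$ such that for almost all $n$, all $Z$-samplers $(M,u,n,\tau)$ and all $x$ with $\nu(x)>0$,
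$$C^{\tau^c,Z}(x)\le\log\frac1{\nu(x)}+c\,(|u|+\log n+\log\tau).$$
2. Assume Rudich's conjecture. There is $c$ such that for almost all $n$, all samplers $(M,u,n,\tau)$ and all $x$ with $\nu(x)>0$,
$$C^{\tau^c}(x)\le\log\frac1{\nu(x)}+\tau^c.$$

The idea is to describe some oracle $R$ with $F(R)=x$ by a seed of about $\log(1/\nu(x))$ bits, in such a way that each bit of $R$ depends on few bits of the seed.

Let $I$ be a finite set and $\ell\ge1$. Put $w=4\log(8\ell)$. Let $H$ be the largest power of two with $\ell/H\ge w$, or $H=1$ if $\ell<w$. Put $v=\ell/H$, so that $v<2w$. Cut each seed $\sigma\in\{0,1\}^\ell$ into consecutive *words* $\sigma_1,\ldots,\sigma_H$, each of length $\lfloor v\rfloor$ or $\lceil v\rceil$.

An *$\ell$-table* $G$ has one row for each $i\in I$. A row consists of three word indices $a_1,a_2,a_3$, three masks $y_1,y_2,y_3$ of the corresponding lengths, and a bit $b$. The table maps a seed $\sigma$ to the string $G(\sigma)\in\{0,1\}^I$ given by
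$$G(\sigma)[i]=b+\langle y_1,\sigma_{a_1}\rangle+\langle y_2,\sigma_{a_2}\rangle+\langle y_3,\sigma_{a_3}\rangle \pmod 2,$$
using the entries of row $i$. In a *random* table the rows are independent, and in each row the indices, the masks and the bit are drawn uniformly with fresh coins. One row takes $O(\log(2\ell))$ fair coins.

We need the following lemma.

**Lemma 3.1.** Let $S\subseteq\{0,1\}^I$ have density at least $2^{-\ell}$. With probability at least $1/3$ over a random $\ell$-table $G$, some $\sigma\in\{0,1\}^\ell$ satisfies $G(\sigma)\in S$.

**Proof** (of Lemma 3.1). By adding dummy coordinates and passing to a subset, we may assume that $S$ has density exactly $2^{-\ell}$. Let $X$ be the number of seeds mapped into $S$. Each $G(\sigma)$ is uniform, so $\mathbb E X=1$. By Cauchy–Schwarz, $\Pr[X>0]\ge1/\mathbb E X^2$. It therefore suffices to show that $\mathbb E X^2\le3$.

Fix $\sigma,e\in\{0,1\}^\ell$, and suppose $e$ has exactly $k$ nonzero words. The three indices of a row all miss these words with probability
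$$\rho_k=(1-k/H)^3.$$
In that case $G(\sigma)$ and $G(\sigma+e)$ agree at that row. Otherwise the masks make their difference a uniform bit. The bit $b$ makes the value of $G(\sigma)$ uniform and independent of this difference. Since rows are independent, $G(\sigma)$ and $G(\sigma+e)$ are $\rho_k$-correlated.

Let $N_k$ be the number of strings $e$ with exactly $k$ nonzero words. Theorem 2.1 gives
$$\mathbb E X^2\le2^\ell\sum_{k=0}^HN_k\,2^{-2\ell/(1+\rho_k)}=\sum_{k=0}^HN_k\,2^{-\ell\gamma_k},\qquad\text{where }\gamma_k=\frac{1-\rho_k}{1+\rho_k}.$$
The term $k=0$ equals 1. The term $k=H$ is at most 1, because $\gamma_H=1$. There are other terms only if $H\ge2$. In that case $v\ge w$, and hence
$$2H\cdot2^{-v/4}\le1/4.\tag{1}$$

Suppose $1\le k\le H/2$, and put $y=k/H$. We have $\rho_k\le\exp(-3y)$. By concavity of $\tanh$ on $[0,3/4]$,
$$\gamma_k\ge\tanh(3y/2)\ge2y\tanh(3/4)\ge5y/4.$$
Thus $\ell\gamma_k\ge5vk/4$. Also $N_k\le H^k2^{(v+1)k}$. By (1), the $k$th term is at most $(2H\cdot2^{-v/4})^k\le4^{-k}$.

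Suppose instead that $k=H-j$ with $1\le j<H/2$. Then $N_k\le H^j2^{\ell-(v-1)j}$, and
$$\ell\gamma_k\ge\ell-2\ell(j/H)^3\ge\ell-vj/2.$$
By (1), the $k$th term is at most $(2H\cdot2^{-v/2})^j\le4^{-j}$.

Altogether $\mathbb E X^2\le2+2\sum_{k\ge1}4^{-k}<3$. ∎

**Proof** (of Theorem 3.1). Let $I$ be the set of strings of length at most $\tau$. The sampler queries only strings in $I$, so
$$S=\{R\in\{0,1\}^I:F(R)=x\}$$
has density $\nu(x)$. Put $\ell=\max(1,\lceil\log(1/\nu(x))\rceil)$. If $\ell\ge n$, a print program suffices, so assume $\ell<n$.

For the first item, we read off from $Z$ an $\ell$-table $G_{\tau,\ell,j}$ for each $j$. The $h$th coin of its row $i$ is the value of $Z$ at the string $1^\tau0\langle\ell,j,i,h\rangle$. These strings are distinct and lie outside $I$.

Suppose for the moment that $Z$ is chosen uniformly. Fixing $Z$ on $I$ determines $S$ and $\ell$, and leaves the tables independent and random. By Lemma 3.1, the ranges of the first $4(n+\tau)$ tables all miss $S$ with probability at most $(2/3)^{4(n+\tau)}$. For given $n$ and $\tau$, the probability that this happens for some $u$ and $x$ is at most
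$$2^{n+\tau+1}(2/3)^{4(n+\tau)}=2\,(32/81)^{n+\tau}.$$
These events are uniformly computable clopen sets, and their measures are summable over $(n,\tau)$. A Martin-Löf random $Z$ thus lies in only finitely many of them.

So for almost all $n$ there are $j\le4(n+\tau)$ and $\sigma\in\{0,1\}^\ell$ with $F(G_{\tau,\ell,j}(\sigma))=x$. The program for $x$ is a self-delimiting header containing $u,n,\tau,\ell,j$, followed by $\sigma$. To find $x[i]$ it simulates $M(u,i)$ for $\tau$ steps. It answers each query to $R$ by reading one table row from $Z$ and three words of $\sigma$. This takes time polynomial in $\tau$, and the length is as claimed.

For the second item, note that for large $n$ the coins of two $\ell$-tables fit into the truth table of a function of $m=2\tau$ variables. Consider the nondeterministic circuit that takes such a truth table, guesses a seed $\sigma$ and one of the two tables $G$, and checks that $F(G(\sigma))=x$. Since $n\le2^\tau$, its size is $2^{O(m)}$, with a constant depending only on $M$. By Lemma 3.1 it accepts at least a fraction $5/9$ of its inputs.

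By Rudich's conjecture it accepts a truth table computed by a circuit of size $m^k$, where $k$ depends only on $M$. We put this circuit and the choice of table in the header, and use the circuit in place of $Z$. ∎

## 4 The slow growth law

Fix a PP-complete set $K$. With oracle $K$ one can count the satisfying inputs of a circuit in polynomial time.

**Definition 4.1.** Let
$$D^Z_{t,t'}(x)=C^{t,Z}(x)-C^{t',Z\oplus K}(x),\qquad D^Z_{t,\infty}(x)=C^{t,Z}(x)-C^Z(x).$$
A set $A$ is *PL-#deep relative to $Z$* if for all $m,t\in\mathrm{PL}$ there is $t'\in2^{\mathrm{PL}}$ with $D^Z_{t,t'}(A\upharpoonright n)\ge m(n)$ for almost all $n$.

A random $Z$ plays the role of the public coins in probabilistic Kolmogorov complexity [12]. The quantity $D^\emptyset_{t,\infty}$ is the sublinear-time depth of [5].

Let $A\le^p_TB$. Choose $a\ge2$ so that the reduction runs in time $k^{a-1}+a$ on inputs of length $k$, with any oracle. We say that $n$ and $N$ *match* if
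$$\log^an\le\log N\le\log^{a+1}n.$$
Every large $n$ matches some $N$, and every large $N$ matches $n=\lfloor2^{(\log N)^{1/a}}\rfloor$. For large matching lengths the reduction computes $A\upharpoonright n$ from $B\upharpoonright N$. Also, a bound is polylogarithmic in $n$ iff it is polylogarithmic in $N$.

**Theorem 4.1** (Slow growth law). Let $A$ and $B$ be any sets with $A\le^p_TB$.

1. Let $Z$ be Martin-Löf random. There is a constant $c$ with the following property. For every $t\in\mathrm{PL}$ there is $r\in\mathrm{PL}$ such that for every $r'\in2^{\mathrm{PL}}$ there is $t'\in2^{\mathrm{PL}}$ with
$$D^Z_{t,t'}(B\upharpoonright N)\ge D^Z_{r,r'}(A\upharpoonright n)-c\log N$$
for all large matching $n,N$. The inequality also holds with $t'=r'=\infty$.
2. Under Rudich's conjecture the same holds for $Z=\emptyset$, with $c\log N$ replaced by a polylogarithm that depends only on $t$ and the reduction.

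In both cases, if $A$ is PL-#deep relative to $Z$, then so is $B$.

The idea is to count the fast programs that lead to $A\upharpoonright n$ through the reduction. If there are many, the coding theorem gives $A\upharpoonright n$ a short fast program. If there are few, then $B\upharpoonright N$ is cheap to specify once $A\upharpoonright n$ is known.

**Proof.** Put $x=A\upharpoonright n$. Let $p$ be a shortest $t$-program for $B\upharpoonright N$ relative to $Z$, and let $P=|p|\le N+O(\log N)$.

We define a $Z$-sampler with $u=\langle P,t(N)\rangle$. It treats $p'=R\upharpoonright P$ as a program. On input $i$ it runs the reduction on $s_i$, and answers a query $s_j$ positively iff $U^{p',Z}(j,1)$ accepts within $t(N)$ steps. The machine $M$ depends only on the reduction, and a polylogarithmic time bound $\tau$ suffices.

Let $S=\{p'\in\{0,1\}^P:F(p')=x\}$. Then $p\in S$ and $\nu(x)=|S|2^{-P}$. By the first item of Theorem 3.1, there is $r\in\mathrm{PL}$ with
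$$C^{r,Z}(x)\le P-\log|S|+O(\log N).\tag{2}$$
The constant does not depend on $t$, since $t(N),\tau\le N$ for large $N$.

We can describe $B\upharpoonright N$ by the numerical parameters, a shortest $r'$-program for $x$ relative to $Z\oplus K$, and the lexicographic rank of $p$ in $S$. The decoder does the following.

- It recovers $x$.
- It reads $Z$ on all strings of length at most $\tau$, and builds a circuit that decides $S$.
- It finds $p$ from its rank, one bit at a time, using $K$ to count the members of $S$ with a given prefix.
- It runs $p$.

All of this takes quasipolynomial time. So for a suitable $t'$,
$$C^{t',Z\oplus K}(B\upharpoonright N)\le C^{r',Z\oplus K}(x)+\log|S|+O(\log N).\tag{3}$$
Adding (2) and (3) cancels $\log|S|$. Since $P=C^{t,Z}(B\upharpoonright N)$, this gives the inequality. When time is unbounded, the decoder in (3) simply enumerates $S$.

The second item follows in the same way, using the second item of Theorem 3.1 in (2).

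For the last assertion, let $m,t\in\mathrm{PL}$. In both cases the loss is a polylogarithm that does not depend on $r'$. Choose $r'$ so that $D^Z_{r,r'}(A\upharpoonright n)$ exceeds $m(N)$ plus this loss for all large matching lengths. ∎

**Corollary 4.1.** There is an oracle relative to which the PL-deep sets of Definition 2.1 are closed upward under $\le^p_T$.

**Proof.** Give all machines the oracle $Z\oplus\mathrm{QBF}$, with $Z$ Martin-Löf random. The proof of the first item of Theorem 3.1 is unchanged when the sampler and the decoder share an additional decidable oracle. The circuit for $S$ now has QBF gates. Its satisfying inputs can be counted in polynomial space, so QBF can replace $K$ in (3). ∎

We now return to Definition 2.1, with no oracles and no assumptions. For PL-depth, only the set being computed needs to be in EXP.

**Theorem 4.2.** If $A\in\mathrm{EXP}$ is PL-deep and $A\le^p_TB$, then $B$ is PL-deep.

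We need the following lemma. It is a time bounded form of the majority vote argument. An argument of this kind is used in [5] to show that computable sets reducible to shallow sets have small circuits.

**Lemma 4.1.** For each $M$ there is $c$ such that for all samplers $(M,u,n,\tau)$ with $n$ large, all $x\in\{0,1\}^n$ and all $J\ge1$, one of the following holds.

(a) $C^{(J\tau)^c}(x)\le(J\tau)^c$.

(b) The set $\{R:F(R)=x\}$ is covered by disjoint subcubes of total measure at most $(2/3)^J$. Each subcube fixes at most $J\tau$ positions, all of them possible queries of the sampler. The subcubes can be listed from $u,\tau,J,x$ in time $2^{cJ\tau}$.

**Proof** (of Lemma 4.1). Call a partial assignment $\pi$ to $R$ *reliable* if $\Pr[F(R)[i]=x[i]\mid\pi]>2/3$ for all $i<n$.

Suppose some reliable $\pi$ fixes at most $J\tau$ positions. Simulate $M(u,i)$, answering queries from $\pi$ where possible and with a fresh coin for each other new query. One run uses at most $\tau$ coins. The majority of $O(\log n)$ runs errs with probability below $1/n$, so some fixed choice of coins works for every $i$. These coins, together with $\pi,u,n,\tau$, give (a).

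Otherwise, start with the list containing only the empty assignment, and repeat the following $J$ times. For each $\pi$ on the list, find the least $i$ witnessing that $\pi$ is not reliable. Replace $\pi$ by its extensions along those computation paths of $M(u,i)$ that are consistent with $\pi$ and give the value $x[i]$.

The subcubes remain disjoint and still cover every $R$ with $F(R)=x$. Each round fixes at most $\tau$ more positions and multiplies the total measure by at most $2/3$. The list never has more than $2^{J\tau}$ entries, and each probability is computed by following at most $2^\tau$ paths. This gives (b). ∎

**Proof** (of Theorem 4.2). Let $m,t\in\mathrm{PL}$. Take $x,p,P$ and the sampler from the proof of Theorem 4.1, without $Z$. Put $J=2\lceil m(N)+\log^2N\rceil$.

Since $A$ is PL-deep, $C^r(A\upharpoonright n)>r(n)$ for every $r\in\mathrm{PL}$ and almost all $n$. So alternative (a) fails for large matching lengths. By (b), $p$ lies in an explicitly listed disjoint union of subcubes of $\{0,1\}^P$ with at most $2^{P-J/2}$ elements.

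Because $A\in\mathrm{EXP}$, both $x$ and the list can be computed from $O(\log N)$ bits in quasipolynomial time. From the list and the index of $p$ in the union we recover $p$. Hence for some $t'\in2^{\mathrm{PL}}$ and all large $N$,
$$C^{t'}(B\upharpoonright N)\le P-J/2+O(\log N)\le C^t(B\upharpoonright N)-m(N).\qquad∎$$

The same lemma shows that Definition 4.1 changes nothing inside EXP.

**Corollary 4.2.** Let $Z$ be Martin-Löf random and $A\in\mathrm{EXP}$. Then $A$ is PL-deep iff it is PL-#deep relative to $Z$.

**Proof.** For a large enough $t'$, both slow complexities of $A\upharpoonright n$ are $O(\log n)$. So each notion says that the corresponding fast complexity eventually exceeds every polylogarithm, for every $t\in\mathrm{PL}$. A program can ignore $Z$, which gives one direction.

Conversely, let $A$ be PL-deep and let $m,t\in\mathrm{PL}$. View each program of length at most $m(n)$, run for $t(n)$ steps, as a sampler whose random oracle is $Z$. Apply Lemma 4.1 to $x=A\upharpoonright n$ with $J=2\lceil m(n)+2\log n+1\rceil$. For large $n$ alternative (a) fails, so
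$$\Pr_Z[C^{t,Z}(A\upharpoonright n)\le m(n)]\le2^{m(n)+1}(2/3)^J\le n^{-2}.$$
These events are uniformly computable clopen sets. A Martin-Löf random $Z$ therefore lies in only finitely many of them. ∎

## 5 Randomness and depth

Theorem 4.1 implies that coin tosses do not create depth. No counting oracle is involved here, because the fast programs are nearly as short as the best programs with no time bound.

**Theorem 5.1.** Let $A\le^p_TB$.

1. If $Z$ is Martin-Löf random and $B$ is Martin-Löf random relative to $Z$, then for some $r\in\mathrm{PL}$,
$$C^{r,Z}(A\upharpoonright n)\le C^Z(A\upharpoonright n)+\log^{O(1)}n.$$
2. If Rudich's conjecture holds and $B$ is Martin-Löf random, then the same inequality holds without $Z$. In particular, $A$ is not PL-deep.

**Proof.** Take $Z=\emptyset$ in the second case. In both cases the randomness of $B$ gives $D^Z_{t_0,\infty}(B\upharpoonright N)=O(\log N)$. Now apply Theorem 4.1 with $t'=r'=\infty$. ∎

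The situation for $p_2$-randomness is different. The idea of the next proof is that a short prefix of the output of a fast program depends on few bits of the program, however long the program is. So one can diagonalise against all fast programs in exponential time. A slow decoder can then recompute a prefix of any polylogarithmic length.

**Theorem 5.2.** There is a $p_2$-random set that is PL-deep.

**Proof.** By the standard construction of universal martingales [3], there is a rational valued martingale $d_0$, computable in time $2^{O(k)}$ on strings of length $k$, that is unbounded on every set that is not $p_2$-random.

For a program $p$ and $\tau\ge1$, let $Y_{p,\tau}$ be the sequence whose $i$th bit is 1 iff $U^p(i,1)$ accepts within $\tau$ steps. For $0\le P<2^\tau$, put $d_{P,\tau}(x)=1$ if $|x|\le\tau$. Otherwise put
$$d_{P,\tau}(x)=2^{|x|-\tau}\Pr_{p\in\{0,1\}^P}\bigl[\,Y_{p,\tau}[i]=x[i]\text{ for all }\tau\le i<|x|\,\bigr].$$
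This is a martingale. The event in its definition is decided by at most $\tau|x|$ adaptive queries to $p$. Its probability can therefore be computed exactly in time $2^{O(\tau|x|)}$. Let
$$d=d_0+\sum_{\tau\ge1}\ \sum_{P<2^\tau}4^{-\tau}d_{P,\tau}.$$
On a string of length $k\ge1$, the terms with $\tau\ge k$ sum to $2^{1-k}$. So $d$ is computable exactly in time $2^{O(k^2)}$.

Define $X$ by always appending the least bit that does not increase $d$. Then $d$ is bounded on $X$, so $X$ is $p_2$-random. Moreover, $X\upharpoonright k$ is computable in time $2^{O(k^2)}$.

Let $m,t\in\mathrm{PL}$. Put $\tau=\lceil t(n)+\log n\rceil$ and $P=C^t(X\upharpoonright n)$. If $P<n$, then $P<2^\tau$ and
$$d(X\upharpoonright n)\ge4^{-\tau}\,2^{n-\tau}\,2^{-P}.$$
Since $d$ is bounded on $X$, in all cases
$$C^t(X\upharpoonright n)\ge n-3\tau-O(1).$$

Now put $k=\lceil m(n)+3\tau+\log^2n\rceil$. A program can compute the first $k$ bits of $X$ and store the next $n-k$ bits literally. Hence for some $t'\in2^{\mathrm{PL}}$,
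$$C^{t'}(X\upharpoonright n)\le n-k+O(\log n).$$
The difference is at least $m(n)$ for almost all $n$. ∎

The last inequality also shows that a $p_2$-random set need not be $(2^{\mathrm{PL}},n-2\log n)$-complex in the sense of [16].

## 6 Sampling and storage

In this section computation is free, and we count only probes. A distribution on $\{0,1\}^n$ is *$t$-samplable* if it is the joint output of $n$ decision trees of depth at most $t$ on a common string of uniform bits.

A *$t$-probe code* consists of a map $E:\{0,1\}^n\to\{0,1\}^*$ and $n$ decision trees of depth at most $t$. On input $E(x)$, the $i$th tree must read only positions inside $E(x)$ and output $x[i]$. The first item below is Viola's observation [20], and the second is its converse.

**Theorem 6.1.** Let $n\ge2$ and $t\ge1$.

1. For every $t$-probe code $E$ there is a $t$-samplable $\nu$ with $\log(1/\nu(x))\le|E(x)|$ for all $x$.
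2. For every $t$-samplable $\nu$ there is an $O(t\log n)$-probe code $E$ such that for all $x$,
$$|E(x)|\le\min\Bigl(n,\log\frac1{\nu(x)}\Bigr)+2\log n+O(1).$$
The probes of each query lie in at most $3t+1$ intervals of $O(\log n)$ bits. Thus $O(t)$ cell probes suffice when cells have $\Theta(\log n)$ bits.

**Proof.** For the first item, run the trees on uniform bits. These bits begin with $E(x)$ with probability $2^{-|E(x)|}$.

For the second, let $F$ be the map computed by the sampling trees. Put $\ell(x)=\max(1,\lceil\log(1/\nu(x))\rceil)$, which is infinite if $\nu(x)=0$. For each $\ell<n$, choose $2n$ independent random $\ell$-tables $G_{\ell,j}$.

By Lemma 3.1, a string $x$ with $\ell(x)=\ell$ fails to be of the form $F(G_{\ell,j}(\sigma))$ with probability at most $(2/3)^{2n}$. Since $2^n(2/3)^{2n}<1$, we can fix tables that work for every $x$ with $\ell(x)<n$.

Encode such an $x$ by a flag, the numbers $\ell$ and $j$, and the seed $\sigma$. Encode every other $x$ by a flag and a literal copy. The decoder reads the header. It then either reads the literal bit, or simulates the $i$th sampling tree, reading three words of $\sigma$ for each probe. ∎

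This determines how well any source can be compressed with local access. For a distribution $\mu$ on $\{0,1\}^n$ with Shannon entropy $\mathrm H(\mu)$, let $\mathrm{red}_t(\mu)$ be the infimum of $\mathbb E_{x\sim\mu}|E(x)|-\mathrm H(\mu)$ over all $t$-probe codes. Let $\mathrm{div}_t(\mu)$ be the infimum of the Kullback–Leibler divergence $\mathrm{KL}(\mu\|\nu)$ over all $t$-samplable $\nu$. Taking expectations in Theorem 6.1 gives the following.

**Corollary 6.1.** For every $\mu$ and every $t\ge1$,
$$\mathrm{red}_{O(t\log n)}(\mu)-2\log n-O(1)\ \le\ \mathrm{div}_t(\mu)\ \le\ \mathrm{red}_t(\mu).$$

Here is an example. It covers the Ising model at sufficiently high temperature on any bounded degree graph, including expanders. The sampler is the known backward simulation of a Gibbs sampler; see [11].

**Corollary 6.2.** Let $\mu$ be a distribution of full support on assignments of bits to the $n$ vertices of a graph of maximum degree $\Delta\ge1$. Suppose that the probability that a bit is 1, given all other bits, depends only on its neighbours and is within $1/(4\Delta)$ of $1/2$. Then $\mu$ has a code of expected length at most $\mathrm H(\mu)+O(\log n)$ in which each bit is recovered, without error, by $O(\Delta\log^2n)$ probes to cells of $\Theta(\log n)$ bits.

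**Proof.** Put $\theta=1/(2\Delta)$ and $L=\lceil18\Delta\ln n\rceil$. Start from a sample of $\mu$ and sweep through the vertices $L+1$ times in a fixed order, resampling each bit from its conditional law. The final assignment has law $\mu$.

By hypothesis, each update can be performed as follows. With probability $1-\theta$ it writes a fair coin. Otherwise it draws from a law that depends on the neighbours.

To find the final value at a vertex, examine its last update. If that update consults the neighbours, recursively examine their latest earlier updates. If more than $L$ updates are needed, then at least $L/\Delta$ of the first $L$ examined consult their neighbours. Each does so independently with probability $\theta$. By the Chernoff bound, this event has probability at most $\exp(-L/(6\Delta))\le n^{-3}$. A search that ends within $L$ updates never reaches the initial assignment.

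Cut off every search after $L$ updates, and round the probabilities in each update to $O(\log n)$ bits. This gives an $O(\Delta\log^2n)$-samplable $\nu$ within statistical distance $1/n$ of $\mu$.

The set $W=\{x:\mu(x)>2\nu(x)\}$ satisfies $\mu(W)\le2(\mu(W)-\nu(W))\le2/n$. The code of Theorem 6.1 has length at most $\log(1/\mu(x))+O(\log n)$ outside $W$, and at most $n+O(\log n)$ on $W$. Taking expectations finishes the proof. ∎

## 7 Discussion

For Definition 2.1 itself, the slow growth law for arbitrary pairs of sets remains open. Theorem 4.1 uses two extra resources: public coins in inequality (2), and counting in inequality (3). Rudich's conjecture removes the first, and Theorem 4.2 avoids both when the deep set is in EXP. By Corollary 4.1, a counterexample for PL-depth would need an argument that does not relativise.

It would be interesting to derive the second item of Theorem 3.1 from a weaker assumption. The obstacle is that checking whether a table works for $x$ requires guessing the seed.

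Finally, our proofs show that a good seed exists, but give no fast way to find it. This does not matter for Kolmogorov complexity or for probe complexity. It is natural to ask which samplers also allow efficient encoding.
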